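\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{^\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pB}{p_\mathrm{B}}
\newcommand{\pL}{p_\mathrm{L}}
\newcommand{\tauon}{\tau_\mathrm{on}}
\newcommand{\vmax}{v_\mathrm{max}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Exact stochastic inference with deterministic neurons and delayed synapses\\ in a matched noisy environment}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Networks of deterministic neurons in a noisy environment can approximate sampling from a Boltzmann distribution, but a systematic error remains.
We show that sampling becomes exact for two deterministic neuron models when the covariance function of the Gaussian background equals the tail integral of the synaptic kernels.
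Such a matched background exists for arbitrary transmission delays and all kernels of bounded variation with sufficiently fast exponential decay, provided that the integrated weights are symmetric and every neuron excites itself strongly enough.
The first model changes state at each threshold crossing that is not vetoed by a binary background signal.
The second is an integrate-and-fire neuron with an exponential input nonlinearity.
For the first model, with bounded biases, summed absolute weights and delays, the network relaxes as fast as delay-free Gibbs sampling, up to a factor independent of its size and fan-in.
For the standard high-conductance neuron in the same background, we find the stationary distribution in closed form in the limit of short refractory times.
\end{abstract}

\maketitle

\subsection{Introduction}

Sensory data rarely determine the state of the world, and an organism has to weigh several explanations at once.
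According to the neural sampling hypothesis, cortical circuits do so by visiting each explanation for a fraction of time equal to its probability \cite{fiser}.
The standard test case is the Boltzmann distribution over $z\in\{0,1\}^K$,
\begin{equation}
\pB(z)\propto\exp\Big(\tfrac12 z\T Wz+b\T z\Big),\qquad v_k(z)=b_k+\sum_j W_{kj}z_j ,
\end{equation}
where $W$ is symmetric with zero diagonal and $v_k$ is the conditional log-odds of $z_k$.

Buesing et al.~\cite{buesing} constructed a spiking network that samples from $\pB$ exactly, and Stewart and Sahani \cite{stewart} recently extended the construction to count distributions.
Both assume intrinsically stochastic neurons, rectangular postsynaptic potentials and instantaneous transmission.
Real neurons respond rather reliably to their input \cite{mainen}, their synapses delay and filter, and their background input is correlated in time and across cells.

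Petrovici et al.~\cite{petrovici13,petrovici16} showed that deterministic leaky integrate-and-fire (LIF) neurons in a high-conductance state come close to the ideal sampler.
They describe the free membrane potential as an Ornstein--Uhlenbeck (OU) process, fit a logistic function to the activation curve and match the areas of the postsynaptic potentials.
Delays and shared noise are excluded, and the divergence from $\pB$ saturates at a positive value.
Later work treated shared noise as a disturbance, to be compensated approximately \cite{bytschok,dold} or suppressed \cite{jordan}.
Kades and Pawlowski \cite{kades} gave OU units a sign-dependent self-coupling, which yields Boltzmann statistics in a limit of rare switching.
Chaotic Boltzmann machines \cite{suzuki} are deterministic and preserve the target measure \cite{neklyudov}, but their coupling is instantaneous.

This letter shows that colored, shared noise and slow, delayed synapses can cancel each other's errors exactly.
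They do so when they obey a fluctuation--dissipation relation, as the noise and the memory kernel of a generalized Langevin equation do \cite{kubo,zwanzig}.
Two further classical ideas enter.
One is the decoupling of binary variables by an auxiliary Gaussian field, which was used for synchronous parallel sampling in \cite{martens}.
The other is Marcus' observation \cite{marcus} that a two-state system in a Gaussian bath can switch where its two energies cross.
Our contribution is to show that a suitable bath exists for delayed, nonreciprocal kernels, and to prove that deterministic neurons sample exactly in it, with no separation of time scales.

We first define the network and state the results.
We then represent the background as a heat bath, treat threshold neurons and their sampling speed, and turn to integrate-and-fire neurons.
We end with an application to Bayesian inference.

\subsection{Deterministic neurons in a matched noisy environment}

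Time is measured in units of the correlation time of the background.
As in the diffusion approximation of \cite{petrovici13}, the free membrane potentials $u(t)\in\R^K$ are the sum of a bias, a Gaussian background $\xi$ and the recurrent input:
\begin{equation}
u(t)=b-a\one+\xi(t)+\int_0^\infty R(s)\,z(t-s)\,ds,\qquad
R(t)=\int_{[0,t]}e^{-(t-s)}N(ds).
\label{eq:u}
\end{equation}
Here $a=d/2$ for a parameter $d>0$.
The synaptic currents $N_{kj}$ are signed measures on $[0,\infty)$ with
\begin{equation}
N_{kk}=d\,\delta_0,\qquad
\int N_{kj}(ds)=W_{kj},\quad \int e^{s/2}|N_{kj}|(ds)<\infty\quad(j\ne k).
\label{eq:N}
\end{equation}
Thus every neuron excites itself through the kernel $de^{-t}$.
The other kernels may be any functions for which $e^{t/2}R_{kj}(t)$ is integrable and of bounded variation, with area $W_{kj}$.
In particular, $R_{kj}$ and $R_{jk}$ may differ in shape and delay.
The total mass of $N$ is $\Sigma=W+dI$.

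We call the background \emph{matched} if it is a centered stationary Gaussian process with
\begin{equation}
C(t):=\E\big[\xi(t)\xi(0)\T\big]=\int_t^\infty R(s)\,ds\qquad(t\ge0).
\label{eq:fdt}
\end{equation}
Each $\xi_k$ is then an ordinary OU process of variance $d$, and only connected neurons receive correlated noise.
The background receives no feedback from the network.

Let $N^\circ$ be the off-diagonal part of $N$.
Let $A$ be the matrix-valued measure on $\R$ obtained by adding $e^{s/2}N^\circ(ds)$, its transposed reflection under $s\mapsto-s$, and $-W\delta_0$.
Its Fourier transform $\hat A$ is Hermitian.
We put $M=\sup_\omega\|\hat A(\omega)\|<\infty$ and $\kappa(t)=e^{-|t|/2}$.

\begin{lemma}\label{lem:exist}
We have $\|W\|\le M$.
If $d>2M$, a matched background exists.
It is the sum $\xi=x^0+\zeta$ of independent continuous Gaussian processes with covariance functions $ae^{-|t|}I$ and $\kappa\cdot\big(\kappa*(A+aI\delta_0)\big)$.
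\end{lemma}

\begin{proof}
Define $C$ by the right-hand side of \eqref{eq:fdt} and $C(-t)=C(t)\T$.
It is continuous at $0$ because $W$ is symmetric.
Let $P(t)$ be the off-diagonal part of $e^{|t|/2}C(t)$, which is integrable by \eqref{eq:N}.
On $t>0$, the identities $C'=-R$ and $R'=N-R$ give $(\frac14-\partial_t^2)P=e^{t/2}N^\circ$.
At $0$, the derivative $P'$ jumps by $W-N^\circ(\{0\})-N^\circ(\{0\})\T$.
Hence $(\frac14-\partial_t^2)P=A$.
Since $\hat\kappa=1/(\frac14+\omega^2)$, this means $P=\kappa*A$.

It follows that $W=P(0)=\frac1{2\pi}\int\hat\kappa\hat A\,d\omega$ has norm at most $M$, and that the two stated covariance functions add up to $C$.
The second one is positive definite because $\hat\kappa>0$ and $\hat A+aI>0$.
Both are Lipschitz, so the processes have continuous versions.
\end{proof}

From now on we assume \eqref{eq:N}, $d>2M$ and a matched background.
A network is \emph{started in} $z(0)$ if $z(t)=z(0)$ for $t<0$ and the background is independent of the initial state.
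We consider three ways of turning $u_k$ into $z_k$.

\emph{The high-conductance neuron} of \cite{petrovici13}, with negligible membrane time constant and threshold $0$, fires whenever $u_k\ge0$ and it is not refractory.
It has $z_k=1$ during the refractory time $\tauon$.
As $\tauon\to0$, it becomes the \emph{plain threshold neuron} $z_k=1_{\{u_k>0\}}$.

\emph{The gated threshold neuron} also changes state at threshold crossings, but ignores those that occur while a binary background signal $g_k$ is off.
Precisely, $z_k$ stays constant while $g_k=0$, the parity $z_k\oplus1_{\{u_k>0\}}$ stays constant while $g_k=1$, and a switch of $g_k$ leaves $z_k$ unchanged.
The gates start uniformly distributed and switch at rate $1$, independently of each other, of $\xi$ and of $z(0)$.

\emph{The integrate-and-fire neuron} has a phase $\theta_k\in\R/2\mathbb Z$, with $z_k=0$ on $[0,1)$, $z_k=1$ on $[1,2)$, and
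\begin{equation}
\tauon\,\dot\theta_k=e^{(1-z_k)u_k}.
\label{eq:if}
\end{equation}
It spikes at $\theta_k=1$, so $z_k(t)=1$ exactly when it has fired in $(t-\tauon,t]$, as in \cite{buesing,petrovici13}.
Up to a logarithmic change of variable, \eqref{eq:if} describes a soma that relaxes toward a suprathreshold reversal potential through a conductance proportional to $e^{u_k}$.
Such a modulation of phase velocities also underlies \cite{suzuki}.

To state the sampling speed, let $z^k$ be $z$ with bit $k$ flipped, and put
\begin{equation}
m(z)=b-a\one+\Sigma z,\qquad
w_k=1+\frac{|v_k|}{\sqrt d},\qquad
r_k(z)=\frac1{w_k}\exp\Big(-\frac{m_k(z)^2}{2d}\Big).
\end{equation}
The mean potential $m_k$ equals $v_k-a$ for $z_k=0$ and $v_k+a$ for $z_k=1$.
The two corresponding Gaussian densities at threshold have the ratio $e^{v_k}$, which is how a hard threshold can produce logistic statistics.
In particular, the Markov chain that jumps from $z$ to $z^k$ at rate $r_k(z)$ is reversible for $\pB$.
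Its spectral gap $\lambda_0>0$ is the best constant in
\begin{equation}
\lambda_0\Var_{\pB}G\le\tfrac12\sum_{z,k}\pB(z)\,r_k(z)\big(G(z^k)-G(z)\big)^2 .
\label{eq:gap}
\end{equation}
Taking $G=z_k$ and using $r_k\le1$ shows that $\lambda_0\le2$.
We write $\lambda_\mathrm{G}$ for the spectral gap of the Gibbs sampler that updates every variable at rate $1$ without delay.

\begin{theorem}\label{thm:gate}
Start a network of gated threshold neurons in $z(0)\sim\pB$.
Then $z(t)$, $t\ge0$, is stationary with marginal $\pB$, and for all functions $f,h$ on $\{0,1\}^K$,
\begin{equation}
\big|\Cov\big(f(z(0)),h(z(t))\big)\big|\le e^{-\lambda t}\sqrt{\Var_{\pB}f\;\Var_{\pB}h},\qquad\lambda=\lambda_0/2400.
\label{eq:cov}
\end{equation}
From any fixed initial state $z^*$, the law of $z(t)$ is within total variation distance $\frac12\pB(z^*)^{-1/2}e^{-\lambda t}$ of $\pB$, and the fractions of time spent in the states converge to $\pB$ almost surely.
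If $|v_k(z)|\le\vmax$ for all $k$ and $z$, then
\begin{equation}
\lambda\ge\frac{\exp(-d/8-\vmax^2/2d)}{1200\,(1+\vmax/\sqrt d)}\;\lambda_\mathrm{G}.
\label{eq:gibbs}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:if}
Start a network of integrate-and-fire neurons \eqref{eq:if}, with any $\tauon>0$, in $z(0)\sim\pB$, with phases independent and uniform on the arcs selected by $z(0)$.
Then $z(t)$, $t\ge0$, is stationary with marginal $\pB$.
For Lebesgue-almost all initial phases, the fractions of time spent in the states converge to $\pB$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:plain}
Let $\pi(z)$ be the probability that a vector $u\sim\mathcal N(m(z),\Sigma)$ satisfies $1_{\{u_k>0\}}=z_k$ for all $k$.
Start a network of plain threshold neurons in any state, conditioning the background on the signs of $u(0)$ agreeing with that state.
Then the law of $z(t)$ converges exponentially fast to
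\begin{equation}
\pL(z)\propto\pB(z)\,\pi(z).
\end{equation}
If $|v_k(z)|\le\vmax\le a$ for all $k$ and $z$, then $\|\pL-\pB\|_\mathrm{TV}\le Ke^{-(a-\vmax)^2/2d}$.
At each fixed time, the state distribution of the high-conductance network converges to that of the plain threshold network as $\tauon\to0$.
\end{theorem}

\subsection{The background as a heat bath}

We first construct the dynamics.
Write $u=b-a\one+\zeta+x$ with $x=x^0+R*z$.
Then \eqref{eq:u} is equivalent to
\begin{equation}
dx=\big(-x+N*z\big)\,dt+\sqrt d\,dB,\qquad x(0)\sim\mathcal N(\Sigma z(0),aI),
\label{eq:sde}
\end{equation}
where $B$ is a standard Brownian motion.
Each neuron model makes $z$ a bounded, non-anticipating functional of $x$, once we regard $\zeta$, the gates and the initial state as known at time $0$.
Let $Q$ be the law under which the term $N*z$ is dropped from \eqref{eq:sde}.
By Girsanov's theorem for bounded drifts \cite{ks}, equation \eqref{eq:sde} has a weak solution, unique in law.
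Its density with respect to $Q$ on $[0,T]$ is
\begin{equation}
Z=\exp\Big(\int_0^T\eta\cdot dB-\tfrac12\int_0^T|\eta|^2dt\Big),\qquad\eta=\frac{N*z}{\sqrt d},
\label{eq:girsanov}
\end{equation}
where $B$ now drives $x$ under $Q$.
The network dynamics always means this solution.

For special kernels, the memory of the network fits into finitely many coordinates.
A \emph{finite bath} is a pair of real matrices
\begin{equation}
\Lambda=\begin{pmatrix}I_K&0\\0&\frac12I-J\end{pmatrix},\qquad
H=\begin{pmatrix}\sqrt a\,I_K\\H_1\end{pmatrix},\qquad J\T=-J,\quad H\T H=\Sigma .
\end{equation}
It defines the dynamics
\begin{equation}
dX=-\Lambda(X-Hz)\,dt+(\Lambda+\Lambda\T)^{1/2}dB,\qquad u=b-a\one+H\T X,
\label{eq:bath}
\end{equation}
with a Brownian motion of the dimension of $X$ and $X(0)\sim\mathcal N(Hz(0),I)$.
By variation of constants, $u$ obeys \eqref{eq:u} and \eqref{eq:fdt} with $C(t)=H\T e^{-t\Lambda}H$ and $R=-C'$.
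The first block provides $x^0$ and the second provides $\zeta$.
The current $N=(1+\partial_t)(R\,1_{\{t\ge0\}})$ is a finite measure of total mass $\Sigma$, so \eqref{eq:sde} and \eqref{eq:girsanov} apply.

If $z(0)\sim\pB$, the initial density of $(z,X)$ is
\begin{equation}
\mu(z,X)\propto\pB(z)\,e^{-|X-Hz|^2/2}\propto\exp\big(z\T u-\tfrac12|X|^2\big).
\label{eq:mu}
\end{equation}
The second form uses $H\T H=W+dI$ and $z_k^2=z_k$.
It shows that the neurons are independent given the bath, and that flipping $z_k$ at $u_k=0$ leaves the density unchanged.

Kernels with delays do not come from finite baths, but they are limits of such kernels.

\begin{lemma}\label{lem:approx}
There are finite baths with currents $N_n$ and shared backgrounds $\zeta_n$ such that the $N_n$ have uniformly bounded total variation, $N_n\to N$ as distributions, and $\zeta_n\to\zeta$ in law for locally uniform convergence.
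\end{lemma}

\begin{proof}
Let $\Phi_n\ge0$ be the Fej\'er kernel of period $2n$ and degree $n^2$, with mass one per period.
This mass concentrates at the multiples of $2n$, so $\kappa*\Phi_n\to\kappa$ pointwise and boundedly.
Put $A_n=(A+aI\delta_0)*\Phi_n$.
The functions $\kappa*A_n$ are real, positive definite trigonometric polynomials.
They are uniformly bounded and, since $|\kappa'|\le\kappa$, uniformly Lipschitz.
They converge to $\kappa*(A+aI\delta_0)$, whose value at $0$ is $W+aI>0$.

For large $n$ we can therefore choose matrices $S_n\to I$ such that $P_n=S_n(\kappa*A_n)S_n\T$ satisfies $P_n(0)=W+aI$.
Taking square roots of the Fourier coefficients of $P_n$ and separating real and imaginary parts gives $P_n(t)=H_1\T e^{tJ}H_1$ with $J$ antisymmetric.
This is a finite bath with $C_n=ae^{-|t|}I+\kappa P_n$.

On $t>0$, its current is $-C_n'-C_n''=e^{-t/2}S_nA_nS_n\T$.
This has bounded $L^1$ norm because $\kappa*\Phi_n$ is uniformly bounded.
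The atom $-C_n'(0+)$ at $0$ is bounded as well.
Since $C_n\to C$ locally uniformly, we have
\[
N_n=(1+\partial_t)\big[\Sigma\delta_0-\partial_t(C_n1_{\{t\ge0\}})\big]\to N
\]
as distributions.
Finally, the Gaussian processes $\zeta_n$ have convergent, uniformly Lipschitz covariances.
They are tight by Kolmogorov's criterion and converge in law to $\zeta$.
\end{proof}

Under $Q$, we realize all these systems on one probability space with the same $x$, gates and initial state, and with $\zeta_n\to\zeta$ almost surely.
Then $u_n\to u$ locally uniformly.
The neuron model may also depend on $n$.

\begin{lemma}\label{lem:limit}
Suppose that $z_n\to z$ in $L^2([0,T])$, $Q$-almost surely.
Then $R_n*z_n\to R*z$ pointwise on $[0,T]$, $Q$-almost surely, and $Z_n\to Z$ in $L^1(Q)$.
Hence observables of the dynamics on $[0,T]$ that converge $Q$-almost surely also converge in law under the network dynamics.
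\end{lemma}

\begin{proof}
Because $N_n$ and $N$ have the same total mass,
\[
N_n*z_n-N*z=N_n*(z_n-z)+(N_n-N)*(z-z(0)).
\]
Both $z_n-z$ and $z-z(0)$ vanish at negative times.
The first term tends to $0$ in $L^2([0,T])$ by Young's inequality.
So does the second, because convolution with $N_n-N$ is uniformly bounded on $L^2([0,T])$ and tends to $0$ on smooth test functions.
The equation $(R*z)'=-R*z+N*z$, with the common initial value $\Sigma z(0)$, gives the first claim.

The $\eta_n$ are uniformly bounded, so the It\^o isometry gives $Z_n\to Z$ in probability.
All these densities have mean one, and Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

\subsection{Threshold crossings as a diffusion problem}

Consider gated threshold neurons in a finite bath.
The triple $(z,g,X)$ is a Markov process.
We extend $\mu$ by the uniform distribution on $g$.

While the gates are fixed, neuron $k$ conserves a label $\ell_k$, equal to $z_k$ if $g_k=0$ and to $z_k\oplus1_{\{u_k>0\}}$ if $g_k=1$.
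The state space thus splits into \emph{sheets} indexed by $(g,\ell)$, each a full copy of the space of $X$.
On a sheet, $z_ku_k=V_k(u_k)$, where $V_k(u)$ is one of the functions
\[
0,\qquad u,\qquad\max(u,0),\qquad\min(u,0).
\]
In all four cases $V_k$ is continuous, and $z_k=V_k'(u_k)$ for $u_k\ne0$.
Put $U=\frac12|X|^2-\sum_kV_k(u_k)$.
On the sheet, \eqref{eq:mu} and \eqref{eq:bath} become
\begin{equation}
\mu\propto e^{-U},\qquad dX=-\Lambda\nabla U\,dt+(\Lambda+\Lambda\T)^{1/2}dB .
\label{eq:langevin}
\end{equation}
This is a nonreversible Langevin diffusion of the kind studied in \cite{hwang}.

Call $f\in L^2(\mu)$ \emph{admissible} if it has a square-integrable weak gradient on every sheet.
Let $\Delta_kf$ be the change of $f$ when $g_k$ is flipped at fixed $(z,X)$.
With norms taken in $L^2(\mu)$, define
\[
\cE(f)=\|\nabla_Xf\|^2+\sum_k\|\Delta_kf\|^2 .
\]

\begin{lemma}\label{lem:energy}
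The measure $\mu$ is invariant.
Every $f$ in the domain of the $L^2(\mu)$ generator $\mathcal L$ is admissible and satisfies $-2\langle f,\mathcal Lf\rangle\ge\cE(f)$.
The same holds for the diffusion on a single sheet, without the terms $\Delta_k$.
\end{lemma}

\begin{proof}
Fix a sheet, and first replace each $V_k$ by a mollified version.
The drift in \eqref{eq:langevin} then has bounded derivatives of all orders.
The semigroup $\mathcal P_t$ therefore preserves the class of bounded smooth functions with bounded derivatives.
On this class its generator is $e^U\operatorname{div}(e^{-U}\Lambda\T\nabla f)$.
Integration by parts shows that $e^{-U}$ is invariant and, since $\Lambda+\Lambda\T\ge I$, that
\begin{equation}
\|\mathcal P_tf\|^2+\int_0^t\|\nabla\mathcal P_sf\|^2ds\le\|f\|^2 .
\label{eq:energy}
\end{equation}

Now remove the mollification.
The potentials converge uniformly, and their derivatives converge boundedly away from the hyperplanes $u_k=0$.
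The OU process obtained by setting $z=0$ in \eqref{eq:bath} spends zero time on these hyperplanes.
As in Lemma~\ref{lem:limit}, the Girsanov densities relative to this process converge in $L^1$.
Hence $\mathcal P_tf$ converges pointwise and boundedly.
Invariance passes to the limit, and so does \eqref{eq:energy}, by lower semicontinuity of the gradient norm.
By density, \eqref{eq:energy} extends to all of $L^2$, where $\mathcal P_t$ is strongly continuous because the paths are continuous.
For $f$ in the domain of the generator, dividing by $t$ and letting $t\to0$ gives $\|\nabla f\|^2\le-2\langle f,\mathcal Lf\rangle$.

The gates add the bounded generator $\sum_k\Delta_k$, which does not change the domain.
It preserves $\mu$ and contributes $\sum_k\|\Delta_kf\|^2$ to $-2\langle f,\mathcal Lf\rangle$.
\end{proof}

Each sheet diffusion and each gate switch preserves the law of $(z,X)$ separately.
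Invariance therefore holds for any fixed gate schedule with finitely many switches in finite time.
The randomness of the gates is used only to prove convergence.

\subsection{Sampling speed of recurrent threshold networks}

The next inequality does not depend on the dimension of the bath, so it survives the passage to delayed kernels.

\begin{lemma}\label{lem:poincare}
Every admissible $f$ satisfies $\Var_\mu f\le(1200/\lambda_0)\,\cE(f)$.
\end{lemma}

\begin{proof}
We use the Gaussian Poincar\'e inequality $\Var h\le\|S\|\,\E|\nabla h|^2$ for a Gaussian vector with covariance $S$.
We also use the Efron--Stein inequality, which bounds the variance of a function of independent variables by the sum of its mean one-variable variances \cite{blm}.

Under $\mu$, the component of $X$ in $\ker H\T$ is a standard Gaussian independent of $(z,g,u)$.
Averaging $f$ over it lowers the variance by at most the corresponding part of $\|\nabla f\|^2$, and does not increase the other parts of $\cE$.
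We may therefore assume that $f=f(z,g,u)$.
Write $\cE=\cE(f)$ and $\partial_k=\partial/\partial u_k$.
Since $\Sigma\ge aI$,
\[
\cE\ge\sum_k\big(a\|\partial_kf\|^2+\|\Delta_kf\|^2\big).
\]

We split the Gaussian covariance as in \cite{bb}.
Let $\rho$ be the density of $\mathcal N(b-a\one,W+aI)$, and introduce $y\in\R^K$ through the joint density proportional to
\[
\exp\big(z\T u-|u-y|^2/2a\big)\,\rho(y).
\]
By \eqref{eq:mu}, the marginal of $(z,u)$ is unchanged.
Given $(z,y)$, all $u_k$ and $g_k$ are independent, with $u_k\sim\mathcal N(y_k+az_k,a)$.
Given $z$, the vector $y+az$ is Gaussian with mean $m(z)$ and covariance $W+aI\le2aI$.
Put $F=\E[f\,|\,z,y]$ and $G=\E[f\,|\,z]$.

\emph{Step 1: fluctuations at fixed $z$.}
Fix everything except $(u_k,g_k)$, and call the resulting function $h$.
With the gate off, the whole $u_k$-axis lies in one sheet, so $h_0=h(\cdot,0)$ is locally absolutely continuous.
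Thus
\[
\Var h\le2\E(h-h_0)^2+2\Var h_0\le\E(\Delta_kh)^2+4a\,\E(\partial_kh)^2 .
\]
The Efron--Stein inequality gives $\E(f-F)^2\le4\cE$.

Differentiating the Gaussian density gives $\nabla_yF=\Cov(f,u\,|\,z,y)/a$.
By Bessel's inequality, $|\nabla_yF|^2\le\Var(f\,|\,z,y)/a$.
Applying the Gaussian Poincar\'e inequality in $y$, we obtain
\begin{equation}
\E(f-F)^2\le4\cE,\qquad\E(F-G)^2\le8\cE .
\label{eq:step1}
\end{equation}

\emph{Step 2: matching at threshold.}
Let $h_k(u_k,g_k)=\E[f\,|\,z,y,u_k,g_k]$ and $\sigma_k=2z_k-1$.
Define
\[
\psi_k(s)=h_k(\sigma_k\sqrt a\,s,1)-F\quad(s>0),\qquad
c_k=\sigma_k\frac{y_k+az_k}{\sqrt a}.
\]
With the gate on, the half-lines $\{z_k=0,u_k<0\}$ and $\{z_k=1,u_k>0\}$ join to a line in one sheet.
Moreover, the conditional law of the other coordinates does not depend on $z_k$.
Hence, for almost every $y$, the boundary value $F+\psi_k(0)$ is the same for $z$ and $z^k$.

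Let $\varphi$ be the standard normal density.
Given $z$, we have $c_k\sim\mathcal N(\sigma_km_k/\sqrt a,1)$, so
\[
q_k:=\E[\varphi(c_k)\,|\,z]=\frac{e^{-m_k^2/2d}}{\sqrt{4\pi}},\qquad r_k\le3.55\,\frac{q_k}{w_k}.
\]
Reweight the law of $y$ given $z$ by $\varphi(c_k)/q_k$.
The resulting density is proportional to
\[
\rho(y)\exp\Big(\sum_{j\ne k}z_jy_j-y_k^2/2a\Big),
\]
which does not depend on $z_k$ either.
Averaging the boundary value against it shows that $G+\alpha_k+\beta_k$ takes the same value at $z$ and $z^k$, where
\[
\alpha_k=\frac{\E[\varphi(c_k)\psi_k(0)\,|\,z]}{q_k},\qquad
\beta_k=\frac{\Cov(F,\varphi(c_k)\,|\,z)}{q_k}.
\]
By \eqref{eq:gap} and reversibility,
\begin{equation}
\lambda_0\Var G\le4\,\E\sum_kr_k(\alpha_k^2+\beta_k^2).
\label{eq:step2}
\end{equation}

\emph{Step 3: the terms $\alpha_k$.}
Put $\varepsilon_k=\Var(h_k\,|\,z,y)+a\,\E[(\partial_kf)^2\,|\,z,y]$.
Given $(z,y)$, the functions $h_k-F$ are projections of $f-F$ onto mutually orthogonal subspaces.
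So \eqref{eq:step1} gives $\sum_k\E\varepsilon_k\le5\cE$.
Since the gate is on with probability $\frac12$,
\[
\int_0^\infty(\psi_k^2+\psi_k'^2)\,\varphi(s-c_k)\,ds\le2\varepsilon_k .
\]
Let $c_k^-=\max(-c_k,0)$ and $l=1/(1+c_k^-)$.
On $[0,l]$ we have $\varphi(s-c_k)\ge\varphi(c_k)/e$.
The elementary bound $\psi(0)^2\le\frac2l\int_0^l\psi^2+2l\int_0^l\psi'^2$ therefore gives
\[
\varphi(c_k)\,\psi_k(0)^2\le11\,(1+c_k^-)\,\varepsilon_k .
\]
Under the reweighted law, $c_k\sim\mathcal N(\sigma_km_k/(2\sqrt a),\frac12)$.
Since $\sigma_km_k\ge-|v_k|$, the mean of $1+c_k^-$ under this law is at most
\[
1+\frac{|v_k|}{\sqrt{2d}}+\frac1{2\sqrt\pi}\le1.3\,w_k .
\]
The Cauchy--Schwarz inequality now yields $q_k^2\alpha_k^2\le1.3\,w_kq_k\cdot11\,\E[\varepsilon_k\,|\,z]$.
Hence $r_k\alpha_k^2\le51\,\E[\varepsilon_k\,|\,z]$, and
\begin{equation}
\E\sum_kr_k\alpha_k^2\le255\,\cE .
\label{eq:step3}
\end{equation}

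\emph{Step 4: the terms $\beta_k$.}
Given $z$, the vector $c$ has covariance at most $2I$.
Also $\varphi'^2\le0.3\,\varphi$.
For any $\gamma\in\R^K$, the Gaussian Poincar\'e inequality thus gives
\[
\Var\Big(\sum_k\gamma_k\varphi(c_k)/\sqrt{q_k}\;\Big|\;z\Big)\le0.6\,|\gamma|^2 .
\]
Take $\gamma_k=\sqrt{q_k}\,\beta_k$.
The covariance of this sum with $F$ is then $|\gamma|^2$, so $\sum_kq_k\beta_k^2\le0.6\Var(F\,|\,z)$.
By \eqref{eq:step1},
\begin{equation}
\E\sum_kr_k\beta_k^2\le18\,\cE .
\label{eq:step4}
\end{equation}

Combining \eqref{eq:step1}--\eqref{eq:step4} gives $\Var f\le12\cE+1092\,\cE/\lambda_0$.
The claim follows from $\lambda_0\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
In a finite bath, the prescribed initial law is $\mu$, so the process is stationary.
Lemmas~\ref{lem:energy} and~\ref{lem:poincare} show that its semigroup contracts centered functions in $L^2(\mu)$ by the factor $e^{-\lambda_0t/2400}$.
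This gives \eqref{eq:cov}.

For general kernels we use the baths of Lemma~\ref{lem:approx}, all of which have the same $\pB$ and $\lambda_0$.
Given $z(0)$ and the gates, the state $z(t)$ is determined by the signs of $u$ at time $0$, at time $t$ and at the finitely many gate switches in between.
Under $Q$, these values of $u$ are almost surely nonzero.
So for each $t$, almost surely $z_n(t)=z(t)$ for large $n$.
By Fubini's theorem, Lemma~\ref{lem:limit} applies, and the finite-dimensional distributions converge.
Stationarity and \eqref{eq:cov} pass to the limit.

Starting in $z^*$ amounts to conditioning on $z(0)=z^*$.
The total variation bound follows from \eqref{eq:cov} with $f=1_{\{z^*\}}/\pB(z^*)$ and $h$ an indicator function.
By \eqref{eq:cov}, time averages over $[0,T]$ have variance $O(1/T)$.
They converge almost surely along $T=n^2$ by the Borel--Cantelli lemma, and hence along all $T$ by boundedness.
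This remains true after conditioning on $z(0)$.

Finally, the Gibbs sampler flips bit $k$ at rate $1/(1+e^{\sigma_kv_k})\le\frac12e^{-\sigma_kv_k/2}$, whereas
\[
r_k=w_k^{-1}\,e^{-d/8-v_k^2/2d}\,e^{-\sigma_kv_k/2}.
\]
Comparing the two sets of rates in \eqref{eq:gap} gives \eqref{eq:gibbs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
In a finite bath, the plain threshold network is the diffusion on the sheet with all gates on and all labels zero.
Its invariant law is $\mu$ conditioned on the event $O=\{z_k=1_{\{u_k>0\}}\text{ for all }k\}$.
Since $u\sim\mathcal N(m(z),\Sigma)$ given $z$, its $z$-marginal is $\pL$.

The weight of this sheet is $e^{-|X|^2/2}\prod_k\max(1,e^{u_k})$.
The $X$-marginal of $\mu$ has weight $e^{-|X|^2/2}\prod_k(1+e^{u_k})$, which is larger by a factor between $1$ and $2^K$.
Apply Lemma~\ref{lem:poincare} to functions of $X$ alone and compare the two weights, using $\Var f=\min_c\E(f-c)^2$.
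This gives a Poincar\'e inequality on the sheet with constant $2^K\cdot1200/\lambda_0$.
Hence \eqref{eq:cov} holds with $\pL$ and $2^{-K}\lambda$ in place of $\pB$ and $\lambda$.
The probability of $O$ is the same in every bath, and its indicator at time $0$ converges $Q$-almost surely.
We can therefore pass to general kernels and condition on $z(0)$ as before.

The distance $\|\pL-\pB\|_\mathrm{TV}$ is at most $\mu(O^c)$.
Since $\sigma_km_k\ge a-\vmax$, the Gaussian tail bound and a union bound give the stated estimate.

Finally, if $u_k(t)\ne0$ at a time $t>0$, then the high-conductance neuron has $z_k(t)=1_{\{u_k(t)>0\}}$ for all small $\tauon$, by continuity of $u$.
The last claim follows from the proof of Lemma~\ref{lem:limit} with $N_n=N$ and $\zeta_n=\zeta$.
\end{proof}

\subsection{Sampling via integrate-and-fire neurons with a fixed refractory time}

\begin{proof}[Proof of Theorem~\ref{thm:if}]
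\emph{Stationarity.}
In a finite bath, the initial density of $(\theta,X)$ is \eqref{eq:mu} with $z=z(\theta)$.
Two operations preserve it.
The first runs \eqref{eq:bath} at fixed $\theta$, which is an OU process with stationary law $\mathcal N(Hz,I)$.
The second runs \eqref{eq:if} at fixed $X$.
It preserves the density because the product of $e^{z_ku_k}$ and the phase velocity is constant around the circle.

In the $n$th bath of Lemma~\ref{lem:approx}, alternate these operations with time step $2^{-n}$.
The resulting chain is stationary.
It is a network of non-anticipating neurons, whose phases at the grid times are those produced by \eqref{eq:if} from a step-function approximation of $u_n$.
Under $Q$, these step functions converge locally uniformly to $u$.
Since $\int e^{u_k}dt$ is strictly increasing, the successive spike times converge.
Hence $\theta_n\to\theta$ locally uniformly and $z_n\to z$ in $L^2([0,T])$.

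The first $K$ coordinates of $\sqrt aX$ equal
\[
\tilde x=x-\tilde R*z,\qquad\tilde R(s)=R(s)-ae^{-s}I .
\]
This formula also defines $\tilde x$ for general kernels.
By Lemma~\ref{lem:limit}, the laws of $(\tilde x,u,\theta)$ at dyadic times converge, so the limit is invariant under dyadic time shifts.
Its paths are continuous, and it is therefore stationary.
In particular, $z(t)\sim\pB$ for all $t\ge0$.

\emph{A stationary Markov description.}
Extend $(\tilde x,u,\theta)$ to a stationary process on all of $\R$.
Redefine $x=\tilde x+\tilde R*z$ and $\zeta=u-b+a\one-x$, using the extended past of $z$ in place of the frozen one.
Recover the increments of $B$ from $d\tilde x=(-\tilde x+az)\,dt+\sqrt d\,dB$.
Then the differential equation in \eqref{eq:sde} holds on $\R$.

For $t\ge0$, the increments of $B$ are unchanged, and the new $\zeta$ differs from the old by $O(\int_t^\infty\|\tilde R\|)$, which tends to $0$.
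On any finite window, the joint law of the new processes is thus the limit of the old joint laws on windows shifted to infinity.
It follows that the new $\zeta$ has the Gaussian law of Lemma~\ref{lem:exist}.
It also follows that the increments of $B$ after any time are Brownian and independent of $\zeta$ and the past.
By weak uniqueness,
\[
Y_t=\big(\zeta(t+\cdot),\,x(t),\,\theta(t),\,(z(t-s))_{s>0}\big)
\]
is a stationary Markov process.

\emph{Ergodicity.}
By Birkhoff's theorem, the time average of a function $f(z(t))$ has an almost sure limit $\bar f$.
Let $\Psi(Y_t)$ be the conditional expectation of $\bar f$ given the history of $Y$ up to $t$.
The quantity $\E|\bar f-\Psi(Y_t)|$ does not depend on $t$, and it tends to $0$ by martingale convergence.
So $\bar f=\Psi(Y_t)$ almost surely, for every $t$.

Replace the last component of $Y_t$ by zero.
This changes the drift in \eqref{eq:sde} at time $t+s$ by $O(e^{-s/2})$, by \eqref{eq:N}.
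The change is square integrable, so by Girsanov's theorem the two laws of the entire future are equivalent.
An almost surely constant $\bar f$ has the same value under both.
Therefore
\begin{equation}
\bar f=\Psi_0\big(\zeta(t+\cdot),x(t),\theta(t)\big)
\label{eq:psi}
\end{equation}
for a measurable function $\Psi_0$.

Fix $T>\tauon$.
We claim that, given $Y_0$, the law of $(x(T),\theta(T))$ gives positive probability to every subset of $(\R\times(0,1))^K$ of positive Lebesgue measure.
It suffices to check this under $Q$, where the neurons are conditionally independent.

Condition one OU coordinate $x_k$ on its values at the ends of an interval $[t_1,t_2]$.
The resulting Gaussian bridge can be written as $\nu h$ plus an independent remainder, where $\nu$ is standard normal and $h$ is a smooth function that is positive inside the interval and zero at its ends.
For each value of the remainder, $\nu\mapsto\int_{t_1}^{t_2}e^{u_k}dt$ is a diffeomorphism from $\R$ onto $(0,\infty)$.
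The integral therefore has a positive conditional density on $(0,\infty)$.

In particular, a non-refractory neuron fires before $T-\tauon$ with positive probability.
From any initial phase, the first time $t_1$ with $\theta_k=0$ is thus smaller than $T$ with positive probability.
Apply the strong Markov property at $t_1$ and the same observation on $[t_1,T]$.
The endpoint $x_k(T)$ has a positive density, and $\theta_k(T)=\tauon^{-1}\int_{t_1}^Te^{u_k}dt$ whenever this number is below one.
This proves the claim.

Given $Y_0$, the limit $\bar f$ is almost surely constant.
By the claim and \eqref{eq:psi}, this constant equals $\Psi_0(\zeta(T+\cdot),x,\theta)$ for almost all $(x,\theta)\in(\R\times(0,1))^K$.
So $\bar f$ is a shift-invariant function of $\zeta$ alone.
A stationary Gaussian process whose covariance tends to zero is mixing \cite{cfs}, and hence $\bar f=\E_{\pB}f$ almost surely.
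The initial phases have a positive density, so the same holds for almost every choice of them.
\end{proof}

\subsection{Application to probabilistic inference}

Suppose that observations $o_k$ are conditionally independent given $z$, with positive likelihoods $p(o_k\,|\,z_k)$, as in the inference task of \cite{petrovici13}.
The posterior is then a Boltzmann distribution with the same weights and with biases $b_k+\log[p(o_k\,|\,1)/p(o_k\,|\,0)]$.
Neither $M$ nor the condition \eqref{eq:fdt} involves the biases.
One background therefore makes the networks of Theorems~\ref{thm:gate} and~\ref{thm:if} exact for every observation.

As an example, take exponential synapses with arbitrary delays $D_{kj}\in[0,1]$, so that $N_{kj}=W_{kj}\delta_{D_{kj}}$.
The matched cross-covariance stays flat until the signal arrives:
\[
C_{kj}(t)=W_{kj}\min\big(1,e^{-(t-D_{kj})}\big)\qquad(t\ge0,\ j\ne k).
\]
Suppose that $|b_k|+\sum_j|W_{kj}|\le\vmax$ for all $k$, with $\vmax>0$.
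Then $M\le(2\sqrt e+1)\vmax<5\vmax$, and we may take $d=10\vmax$.
Inequality \eqref{eq:gibbs} gives
\[
\lambda\ge\frac{e^{-1.3\,\vmax}}{1200\,(1+\sqrt{\vmax})}\;\lambda_\mathrm{G}.
\]
The delays here may be as long as a full sweep of the Gibbs sampler, yet the factor depends on neither $K$ nor the fan-in.

Let $p_T$ be the empirical distribution of the stationary gated network over $[0,T]$.
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence and using \eqref{eq:cov} gives
\[
\E\,\mathrm D_\mathrm{KL}(p_T\,\|\,\pB)\le\sum_z\frac{\Var p_T(z)}{\pB(z)}\le\frac{2(2^K-1)}{\lambda T}.
\]
The saturation observed in \cite{petrovici13} is absent.

\subsection{Discussion}

We have shown that networks of deterministic neurons can sample exactly from any Boltzmann distribution while their synapses delay and filter, and while their background is correlated in time and across cells.
Under \eqref{eq:fdt}, synapses and background together act as a heat bath in which the neurons are conditionally independent.
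No neuron then needs to know the present state of another.
The model of \cite{petrovici13} already has the right temporal structure, since exponential synapses and OU noise with a common time constant have the shapes required by \eqref{eq:fdt}.
To match the amplitudes as well, one needs self-excitation and noise correlations equal to the weights.

The results rest on several modeling assumptions.
Inputs add linearly, and the background is Gaussian and tuned to the synapses.
We have proved that this tuning is sufficient, and have not addressed whether it is necessary or how it could be learned.
Both exact neurons differ from the standard LIF neuron, one by its gate and the other by its exponential drive.
For the standard neuron, Theorem~\ref{thm:plain} covers only the limit of short membrane and refractory times, and does not give exactness at finite $d$.
The threshold neurons inherit from OU noise the idealization of infinitely many crossings in finite time.
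The factor in \eqref{eq:gibbs} is exponentially small in $d$, and we have proved no convergence rate for the integrate-and-fire network.

For neuromorphic hardware, the results offer an alternative to making communication much faster than the neurons.
Known delays and synaptic filters can be compensated in the noise source, without a global clock.
For cortical circuits, they suggest a relation that can be tested: if a circuit samples by this mechanism, the cross-covariance of the background inputs to two connected cells should be proportional to the tail integral of the synaptic kernel between them.

\end{document}
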